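# The Incremental Parsing Filter Is Universal Without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An individual sequence is observed through a discrete memoryless channel and must be estimated causally. Ordentlich, Weissman, Weinberger, Somekh-Baruch and Merhav gave a randomized filter, based on LZ78 parsing, whose expected loss exceeds that of the best filter of memory $k$ by $O(k/\log n+1/\sqrt{\log n})$. They conjectured that it remains universal when the randomization is removed. We prove the conjecture, in expectation and almost surely, for every loss function and every channel of full row rank. The deterministic filter in fact satisfies a smaller bound. Its excess loss is $O((k+\log\log\log n)/\log n)$ in general, and $O((k+1)/\log n)$ when no channel input is noiseless. The latter is its exact order for fixed $k$. For such channels we also let the clean data react to the noise with delay $d$. The additional loss is exponentially small in $d$, and an exponential term is unavoidable.

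## 1 Introduction

The incremental parsing rule of Ziv and Lempel [13] assigns a context to each symbol of a sequence. Feder, Merhav and Gutman [3] obtained a universal predictor by running a simple learning rule in each context. Building on the binary case treated in [1], Ordentlich et al. [6] applied this design to filtering. Their dynamic incremental parsing (IP) filter keeps counts of the noisy symbols seen in each context, perturbs the counts at random as in Hannan's scheme [4], and uses the best response to the result.

Their main result, Theorem 6.1 of [6], bounds the excess loss over the best finite-memory filter of order $k$ by a constant times

$$\frac{k\,Ec}{n}+E\sqrt{\frac cn},\tag{1}$$

where $c=O(n/\log n)$ is the number of phrases. Footnote 2 of [6] conjectures that the perturbation is not needed for universality.

There is a classical reason to expect this. Along a fixed subsequence, the channel noise keeps the counts away from the decision boundaries, as in Van Ryzin's work on the compound decision problem [9]. The static IP filter of [6] exploits that result by fixing the phrase boundaries in advance. Under true LZ78 parsing, however, the boundaries depend on the earlier noise. The clean symbol at the next visit to a context can therefore depend on that context's counts. Unrestricted dependence of this kind does defeat the deterministic filter, as Section 7 shows.

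We prove that the dependence created by the parsing is too weak to do so. This settles the conjecture, and it replaces the square root in (1) by a term that is linear, or nearly linear, in $Ec/n$. If no input is noiseless, a context changes its decision rule only a bounded number of times on average.

The journal version [10] of [6] develops the reduction from filtering to prediction further, again with a randomized IP filter. Yan et al. [12] study LZ78-based filters for stochastic sources. To our knowledge the conjecture has remained open. Other algorithms converge faster against a fixed finite class: exponential weighting and the reduction of [10] give $O(n^{-1/2})$. Our results concern the IP filter itself, which has no tuning parameter and updates one counter per symbol.

The proof uses the unbiased loss estimate of [6], Hannan's comparison with the leader that sees one step ahead [4], and the anti-concentration idea of [9]. The new step compares the counts at a context with an auxiliary random walk built from a sparse sample of the phrases. Auxiliary sequences play a related role in smoothed online learning [2], and the use of mutual information to bound the effect of adaptivity follows [8, 11].

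Sections 2 and 3 fix the notation and the problem. Section 4 states the main theorem and reduces it to a decoupling lemma, which is proved in Section 5. Section 6 establishes almost sure universality, and Section 7 treats feedback.

## 2 Notation and preliminaries

The clean, noisy and reconstruction alphabets $\mathcal X,\mathcal Z,\hat{\mathcal X}$ are finite. The loss is $\Lambda(x,\hat x)$, and the channel matrix $\Pi(x,z)$ has full row rank. We may therefore fix $h:\mathcal Z\to\mathbf R^{\mathcal X}$ with

$$\sum_z\Pi(x,z)h(z)[x']=1\{x=x'\}.$$

The letter $C$ denotes constants that depend only on $\Pi,\Lambda,h$ and may change from line to line. Entropies are in nats. We write $u\preceq w$ if the string $u$ is a prefix of $w$.

A *rule* is a map $v:\mathcal Z\to\hat{\mathcal X}$. Its risk is $\rho(v)[x]=\sum_y\Pi(x,y)\Lambda(x,v(y))$. Put

$$\ell_y(z,a)=\sum_xh(z)[x]\,\Pi(x,y)\Lambda(x,a),\qquad \ell(z,v)=\sum_{y\in\mathcal Z}\ell_y(z,v(y)).$$

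Then $\sum_z\Pi(x,z)\ell(z,v)=\rho(v)[x]$.

Let $\delta$ be the smaller of $1/2$ and the least positive entry of $\Pi$, and let $\beta=1-\delta$. An input is *noiseless* if its row contains a 1. The channel is *noisy* if it has no noiseless input. Binary symmetric and erasure channels with positive noise are examples.

Let $\mathcal Z_0$ be the set of outputs of noiseless inputs. For $z\notin\mathcal Z_0$ we have $\Pi(x,z)\le\beta$ for all $x$. An input that is not noiseless produces an output outside $\mathcal Z_0$ with probability at least $\delta$, since otherwise its row would be a combination of the noiseless rows. The *level* of a string is its number of symbols outside $\mathcal Z_0$. For a noisy channel, level equals length.

For each $y\in\mathcal Z$ and $a,b\in\hat{\mathcal X}$, define the *comparison function*

$$g=\pm\big(\ell_y(\cdot,a)-\ell_y(\cdot,b)\big),$$

with the sign chosen so that $g(y)\ge0$. Let $K\ge1$ bound all these functions in absolute value. An input $x$ is *active* for $g$ if $g$ is not constant on the support of $\Pi(x,\cdot)$.

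The mean of $g$ under input $x$ is $\pm\Pi(x,y)(\Lambda(x,a)-\Lambda(x,b))$. Under an inactive input, therefore, $g$ equals $g(y)$ if $\Pi(x,y)>0$, and equals $0$ otherwise. Thus

$$g(z)\in\{0,g(y)\}\quad\text{for every possible output $z$ of an inactive input.}\tag{2}$$

In particular, (2) holds for all $z\in\mathcal Z_0$.

**Lemma 2.1** *Let $Z_1,\dots,Z_N$ be independent outputs of fixed inputs, at least $m-1$ of which are active for $g$, where $m\ge1$. For every real $\omega$,*

$$\Pr\Big\{\Big|\omega+\sum_ig(Z_i)\Big|\le K\Big\}\le C/\sqrt m .$$

*Proof:* Write $Q(U;\epsilon)=\sup_a\Pr\{a\le U\le a+\epsilon\}$. The Kolmogorov–Rogozin inequality [7] states that, for independent $U_i$, the quantity $Q(\sum_iU_i;\epsilon)$ is at most an absolute constant times $(\sum_i(1-Q(U_i;\epsilon)))^{-1/2}$. Take $\epsilon$ smaller than every gap between distinct values of $g$. Each active input contributes at least $\delta$ to the sum. Now cover $[-K,K]$ by $\lceil2K/\epsilon\rceil$ intervals of length $\epsilon$. □

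**Lemma 2.2** *Let $e_i\in\{0,1\}$ be a finite adapted sequence, and let $a_i$ be predictable with $0\le a_i\le E[e_i\mid\text{past}]$. Put $A=\sum_ia_i$ and $m=\sum_ie_i$. Then*

$$E\sqrt A\le2E\sqrt m+\Pr\{A>0\}.$$

*Proof:* The arithmetic–geometric mean inequality gives

$$2\sqrt A\le1\{A>0\}\sqrt{1+m}+\sum_i\frac{a_i}{\sqrt{1+e_1+\dots+e_{i-1}}}.$$

Replacing $a_i$ by $e_i$ does not decrease the mean of the last sum, and makes that sum at most $2\sqrt m$. □

## 3 The universal filtering problem

We use the semi-stochastic setting of [6]. The sequence $x^\infty$ is fixed, and the outputs $Z_t\sim\Pi(x_t,\cdot)$ are independent. A deterministic filter $F$ selects a rule $f_t$ from $Z^{t-1}$ and outputs $f_t(Z_t)$. Its normalized loss is

$$L_F=\frac1n\sum_{t\le n}\Lambda(x_t,f_t(Z_t)).$$

As in Lemma 4.1 of [6],

$$E\big[\Lambda(x_t,f_t(Z_t))-\ell(Z_t,f_t)\,\big|\,Z^{t-1}\big]=0,\tag{3}$$

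because both terms have conditional mean $\rho(f_t)[x_t]$.

A *finite-state* filter with state space $\mathcal S$ selects $f_t$ as a fixed function of its state. The state is updated by a fixed function of the previous state and the latest output. A *finite-memory filter of order $k$* has state $Z_{t-k}^{t-1}$. Let $\phi_{\mathcal S}(x^n)$ and $\mu_k(x^n)$ be the least values of $EL_F$ in the two classes. By linearity, randomized reconstructions do not lower these minima.

A filter $F$ is *universal* if $\limsup_n[EL_F-\phi_{\mathcal S}(x^n)]\le0$ for all $x^\infty$ and all finite $\mathcal S$.

## 4 Nonrandomized dynamic IP filter

Parse $Z^\infty$ into phrases $W_1,W_2,\dots$, where $W_j$ starts at time $T_j$. The dictionary $\mathcal D_j$ consists of the empty string and $W_1,\dots,W_j$. The phrase $W_j$ is the shortest string starting at $T_j$ that is not in $\mathcal D_{j-1}$. Each dictionary is closed under prefixes, and we call its members *nodes*.

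Let $\mathcal F_j$ be generated by $W_1,\dots,W_j$, and put

$$c=\#\{j:T_j\le n\},\qquad\bar c=Ec.$$

Then $\{j\le c\}\in\mathcal F_{j-1}$. Since $|W_j|\le j$, the first $c$ phrases extend fewer than $c$ symbols past time $n$. Also $c=O(n/\log n)$, uniformly over all sequences [13].

If time $t$ lies in phrase $j$, its context is $u_t=Z_{T_j}^{t-1}\in\mathcal D_{j-1}$, and we call $t$ a *visit* to $u_t$. The counts at this context are

$$\bar w_t[z]=\#\{t'<t:u_{t'}=u_t,\ Z_{t'}=z\}.$$

The nonrandomized dynamic IP filter $\hat{\mathbf X}$ outputs $v_t(Z_t)$, where

$$v_t=\arg\min_v\sum_z\bar w_t[z]\,\ell(z,v)\tag{4}$$

and ties are broken by a fixed order. This is filter (15) of [6] with the perturbation set to zero.

Let $v_t^+$ be the minimizer in (4) after $Z_t$ has been added to the counts. Let $J_n=\#\{t\le n:v_t^+\ne v_t\}$ be the number of rule changes.

**Theorem 4.1** *Put $\lambda_n=1$ if the channel is noisy, and $\lambda_n=1+\ln\ln(en/\bar c)$ otherwise. For all $x^\infty$, $n\ge1$, $k\ge0$ and finite $\mathcal S$, we have $EJ_n\le C\lambda_n\bar c$ and*

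$$EL_{\hat{\mathbf X}}\le\mu_k(x^n)+C\,(k+\lambda_n)\,\frac{\bar c}{n},\tag{5}$$

$$EL_{\hat{\mathbf X}}\le\phi_{\mathcal S}(x^n)+C\left(\sqrt{\frac{\bar c\ln|\mathcal S|}{n}}+\frac{\lambda_n\bar c}{n}\right).\tag{6}$$

*In particular, $\hat{\mathbf X}$ is universal. Uniformly in $x^\infty$ and $k$, its excess loss over $\mu_k(x^n)$ is*

$$O\Big(\frac{k+1}{\log n}\Big)\ \text{ for noisy channels},\qquad O\Big(\frac{k+\log\log\log n}{\log n}\Big)\ \text{ in general}.$$

The improvement over (1) holds for every clean sequence, since $c=O(n/\log n)$ gives

$$\frac{\lambda_n\bar c}{n}=O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)\,E\sqrt{\frac cn}.$$

The proof rests on four lemmas. The first follows the method of [3, 4, 5].

**Lemma 4.2** *Let $f_t$ be the rules used by a deterministic finite-state filter with state space $\mathcal S$. On every sample path,*

$$\sum_{t\le n}\big[\ell(Z_t,v_t)-\ell(Z_t,f_t)\big]\le CJ_n+C\sqrt{nc\ln|\mathcal S|}.$$

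*For a finite-memory filter of order $k$, the last term may be replaced by $Ckc$.*

*Proof:* Put $M_n=\sum_u\min_v\sum_{t\le n:u_t=u}\ell(Z_t,v)$. Induction on the visits to each node gives $\sum_t\ell(Z_t,v_t^+)\le M_n$. Hence $\sum_t\ell(Z_t,v_t)\le M_n+CJ_n$.

A filter of order $k$ uses a single rule at each node of length at least $k$. At most $kc$ visits are to shorter nodes, which proves the second assertion.

For the first, let $\sigma_t$ be the competitor's state at the start of the phrase containing $t$. Then $f_t$ is a function of $(u_t,\sigma_t)$. Let $(U,\Sigma,Z)$ equal $(u_t,\sigma_t,Z_t)$ at a uniformly random $t\le n$, and let $P$ be its law. By Pinsker's inequality,

$$\frac{M_n}n-\frac1n\sum_t\ell(Z_t,f_t)\le C\,E_P\|P_{Z|U,\Sigma}-P_{Z|U}\|_1\le C\sqrt{I(\Sigma;Z\mid U)}.$$

For a multiset $B$ of states, let $\Psi(B)=\min_Q\sum_{\sigma\in B}\ln(1/Q(\sigma))$, with $Q$ ranging over distributions on $\mathcal S$. This is monotone under inclusion. Let $B_u$ collect the $\sigma_t$ at the visits to $u$, and let $B_{u,z}$ collect those with output $z$. Each visit to $uz$ follows a visit to $u$ with output $z$, so $B_{uz}\subseteq B_{u,z}$. Therefore

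$$nI(\Sigma;Z\mid U)=\sum_u\Psi(B_u)-\sum_{u,z}\Psi(B_{u,z})\le\Psi(B_\emptyset)\le c\ln|\mathcal S|.\qquad\square$$

Fix a comparison function $g$. The *walk* at a node starts at $0$ and moves by $g(Z_t)$ at each visit $t$ to that node. A visit is *active* if its input is active for $g$. It is *critical* if it is active and the walk lies in $[-K,K]$ just before it. Within the first $c$ phrases, let $V(g)$ count the critical visits, and let $N(u)$ count the active visits to $u$.

**Lemma 4.3** *Almost surely, $J_n\le\sum_g(c+3V(g))$.*

*Proof:* The minimization in (4) separates over $y$. The rule at a node is therefore determined by the signs, in $\{-1,0,1\}$, of its walks for the various $g$. By (2), a sign can decrease only at a critical visit. A sign sequence that starts at $0$ and has $m$ decreases has at most $1+2m$ increases. Finally, all visited nodes lie in $\mathcal D_{c-1}$, which has $c$ members. □

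If the visits to $u$ were fixed in advance, Lemma 2.1 would bound the expected number of critical ones by $C\sqrt{N(u)}$. The next lemma adds up these quantities.

**Lemma 4.4** $\ E\sum_{u\in\mathcal D_{c-1}}\big(1+\sqrt{N(u)}\big)\le C\bar c.$

*Proof:* Let $\nu(w)$ count the phrases among the first $c$ that have prefix $w$. Put $l(u)=\sum_z\nu(uz)-\max_z\nu(uz)$.

For $m\ge1$, the strings with $\nu(w)\ge m/|\mathcal Z|$ form a tree with at most $|\mathcal Z|c/m$ leaves. If $l(u)\ge m$, then $u$ has at least two children in this tree. So there are at most $|\mathcal Z|c/m$ such $u$, and

$$\sum_u\sqrt{l(u)}\le\sum_{m\ge1}m^{-1/2}\,\#\{u:l(u)\ge m\}\le3|\mathcal Z|c.$$

Call a visit *surprising* if its output is not the most frequent output at the earlier visits to that node, with ties broken by a fixed order. Node $u$ has at most $2l(u)+1$ surprising visits. Indeed, the symbol that is most frequent at the end can be surprising only while its count is at most $l(u)$, and the other symbols occur $l(u)$ times.

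An active visit is surprising with conditional probability at least $\delta$. Lemma 2.2 gives

$$\sqrt\delta\,E\sqrt{N(u)}\le E\Big[1\{u\in\mathcal D_{c-1}\}\big(2\sqrt{2l(u)+1}+1\big)\Big].$$

Sum over $u$. □

The main lemma shows that the effect of the data-dependent parsing decays exponentially with the level.

**Lemma 4.5** *Let $V_s$ count the critical visits to nodes of level $s$ in the first $c$ phrases. Put $\kappa_s=s+1$ if the channel is noisy, and $\kappa_s=\ln(en/\bar c)$ otherwise. Then*

$$EV_s\le C\,E\!\!\sum_{\substack{u\in\mathcal D_{c-1}\\ \text{of level }s}}\!\!\big(1+\sqrt{N(u)}\big)+C\bar c\,\min\{1,\kappa_s^{1/8}\beta^{s/16}\}.$$

*Proof of Theorem 4.1:* In both cases $\sum_{s\ge0}\min\{1,\kappa_s^{1/8}\beta^{s/16}\}\le C\lambda_n$. Lemmas 4.4 and 4.5 give $EV(g)\le C\lambda_n\bar c$, and Lemma 4.3 then bounds $EJ_n$. Taking expectations in Lemma 4.2 and using (3) gives (5) and (6). The stated rates follow because $\bar c/n=O(1/\log n)$ and $a\mapsto a(1+\ln\ln(e/a))$ is nondecreasing on $(0,1]$. □

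For noisy channels, the order $1/\log n$ is exact except in a trivial case.

**Proposition 4.6** *Suppose that the channel is noisy and that no single rule minimizes $\rho(v)[x]$ for all $x$. There are a constant sequence $x^\infty$ and $a>0$ such that $EL_{\hat{\mathbf X}}\ge\mu_k(x^n)+a/\ln n$ for all $k$ and all large $n$.*

*Proof:* At the first visit to any node, the filter uses the same rule $v_1$. Choose $x$ with $\epsilon=\rho(v_1)[x]-\min_v\rho(v)[x]>0$, and let $x_t=x$ for all $t$. The parents of $W_1,\dots,W_{c-1}$ are visited by time $n$, so the excess loss is at least $\epsilon(\bar c-1)/(|\mathcal Z|n)$.

If $|W_j|>m$, the first $m$ symbols of $W_j$ form one of the $j$ strings in $\mathcal D_{j-1}$. This has probability at most $j\beta^m$. Take $m=\lceil\ln(2n^2)/\ln(1/\beta)\rceil$. With probability at least $1/2$, none of the first $n$ phrases is longer than $m$. Hence $\bar c\ge n/(2m)$. □

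## 5 Decoupling the counts from the parsing

This section proves Lemma 4.5. Fix $g$ and $s$, and put $q=\beta^s$. Throughout, $u$ ranges over strings of level $s$, and "visit" means a visit to such a node in the first $c$ phrases.

A phrase reaches a given $u$ with probability at most $q$. We can therefore keep only a fraction $q$ of the phrases and multiply their visiting probabilities by $1/q$. This defines an auxiliary walk to which Lemma 2.1 applies. The kept phrases carry little information about the noise, and this will force the two walks to behave alike.

Call a visit an *exit* if its output is outside $\mathcal Z_0$. A phrase contains at most one exit, and an active visit is an exit with conditional probability at least $\delta$. Given $\mathcal F_{j-1}$, the number $n_j$ of active visits in phrase $j$ is thus dominated by a geometric variable of mean $1/\delta$. Hence

$$E\sum_{j\le c}n_j\le\bar c/\delta,\qquad E\sum_{j\le c}n_j^2\le2\bar c/\delta^2.\tag{7}$$

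Put $\eta=\kappa_s\sqrt q$. If $\eta\ge1$, the lemma follows from (7). Otherwise set

$$r=\eta^{-1/4},\qquad\gamma=1-1/r.$$

Let $G_j(u)$ be the position of the walk at $u$ after $j$ phrases, and define

$$p_j(w)=\prod_{i=1}^{|w|}\Pi(x_{T_j+i-1},w_i),\qquad\alpha_j(u)=1\{x_{T_j+|u|}\text{ is active}\}.$$

Then $p_j(u)\le q$. For $u\in\mathcal D_{j-1}$ we have $\Pr\{uz\preceq W_j\mid\mathcal F_{j-1}\}=p_j(uz)$.

**Step 1: a sample of small entropy.** Let $\xi_1,\dots,\xi_n$ be independent Bernoulli($q$) variables, independent of the noise. If $j\le c$ and $\xi_j=1$, put

$$Y_j=\begin{cases}x_{T_j}^{T_j+s}&\text{if the channel is noisy,}\\ T_j&\text{otherwise.}\end{cases}$$

For all other $j\le n$, put $Y_j=*$. A value $Y_j\ne*$ determines $p_j(u)$ and $x_{T_j+|u|}$ for every $u$ of level $s$. We claim that $Y=(Y_1,\dots,Y_n)$ satisfies

$$H(Y\mid\xi)\le C\eta\bar c.\tag{8}$$

Given $\xi$, the vector $Y$ is determined by the list of its entries other than $*$. This list has expected length $b=q\bar c$.

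For a noisy channel, compare the length with a geometric variable of the same mean. Its entropy is at most $\ln(1+b)+b\ln(1+1/b)\le2\sqrt b$. The entries add at most $b(s+1)\ln|\mathcal X|$. Since $\bar c\ge1$, (8) follows.

In the other case, the list is a subset of $\{1,\dots,n\}$ of expected size $b$. By subadditivity and concavity of entropy, its entropy is at most $b\ln(en/b)=q\bar c\,(\kappa_s+\ln(1/q))$. This again gives (8).

**Step 2: the auxiliary walk.** Given $Y$ and $u$, define a walk driven by fresh randomness. At each index $i$ with $Y_i\ne*$, independently, it takes a step with probability $p_i(u)/q$. The step is $g(Z')$ with $Z'\sim\Pi(x_{T_i+|u|},\cdot)$, and it is called active if $\alpha_i(u)=1$.

Start this walk at $\omega$ and run it through the indices $j+1,\dots,n$. Its $m$-th active step earns $\gamma^{m-1}$ if the position just before that step lies in $[-K,K]$. Let $\Phi_j^u(\omega)$ be the expected total earned. It depends on $Y$ only through $Y_{j+1},\dots,Y_n$, and $\Phi^u_c=0$.

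Condition on the set of indices at which steps occur. By Lemma 2.1, the $m$-th active step earns its reward with probability at most $C/\sqrt m$. By (2), it earns nothing if $m<\omega/K$. Also $\sum_m\gamma^{m-1}m^{-1/2}\le3\sqrt r$. With $\omega^+=\max(\omega,0)$, it follows that

$$0\le\Phi_j^u(\omega)\le C\sqrt r\,e^{-\omega^+/(Kr)}.\tag{9}$$

Dropping the discount and applying Jensen's inequality to the number of active steps gives

$$\Phi_j^u(\omega)\le C\Big(\sum_{j<i\le c}\frac{\xi_i}{q}\,\alpha_i(u)p_i(u)\Big)^{1/2}.\tag{10}$$

**Step 3: an exact comparison.** For $j\le c$ and $u\in\mathcal D_{j-1}$, write $\omega=G_{j-1}(u)$ and $\alpha=\alpha_j(u)$, and define

$$\Delta_j(u,z)=\alpha1\{|\omega|\le K\}+\gamma^{\alpha}\Phi_j^u(\omega+g(z))-\Phi_j^u(\omega).$$

Set $\Delta_j(u,z)=0$ for all other $j$ and $u$. Conditioning the auxiliary walk on what happens at index $j$ gives

$$\frac{\xi_j}q\sum_zp_j(uz)\Delta_j(u,z)=\Phi^u_{j-1}(\omega)-\Phi^u_j(\omega).$$

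Let $\chi_j(u)$ indicate a critical visit to $u$ in phrase $j$, and let $e_j(u)$ indicate an active one. For the real walk,

$$\sum_z1\{uz\preceq W_j\}\Delta_j(u,z)=\chi_j(u)+\Big(1-\frac{e_j(u)}r\Big)\Phi_j^u(G_j(u))-\Phi_j^u(\omega).$$

Let $\tau(u)$ be the least $j$ with $u\in\mathcal D_j$, so that $G_{\tau(u)}(u)=0$. Subtract the first identity from the second, and sum over $\tau(u)<j\le c$ and over $u$. The differences $\Phi_j^u(G_j(u))-\Phi^u_{j-1}(G_{j-1}(u))$ telescope, leaving

$$V_s=\sum_{u\in\mathcal D_{c-1}}\Phi^u_{\tau(u)}(0)+\frac1r\sum_{j\le c}\sum_ue_j(u)\Phi_j^u(G_j(u))+\Xi,\tag{11}$$

where

$$\Xi=\sum_{j,u,z}\Big(1\{uz\preceq W_j\}-\frac{\xi_j}q\,p_j(uz)\Big)\Delta_j(u,z).$$

To bound the first sum in (11), put $A(u)=\sum_{j\le c}1\{u\in\mathcal D_{j-1}\}\alpha_j(u)p_j(u)$. Averaging (10) over $\xi$ bounds the term for $u$ by $C\sqrt{A(u)}$. Since $A(u)$ is the compensator of $N(u)$, Lemma 2.2 bounds the mean of this sum by the first term in Lemma 4.5.

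By (7) and (9), the second sum in (11) has mean at most $C\bar c/\sqrt r=C\bar c\,\eta^{1/8}$. It remains to prove the same bound for $E\Xi$.

The quantities $p_j(uz)$ and $\Delta_j(u,z)$ depend only on the noise and on $\xi_{j+1},\dots,\xi_n$. They are therefore jointly independent of $\xi_j$, and we may replace $\xi_j/q$ by $1$ in $E\Xi$.

Let $\mathcal H_j$ be generated by $\mathcal F_{j-1}$, $\xi$ and $Y$. Let $P_j$ and $Q_j$ be the laws of $W_j$ given $\mathcal F_{j-1}$ and given $\mathcal H_j$, respectively. The function

$$\varphi_j(w)=\sum_{u,z:\,uz\preceq w}\Delta_j(u,z)$$

is $\mathcal H_j$-measurable. Thus

$$E\Xi=E\sum_{j\le c}\sum_w\big(Q_j(w)-P_j(w)\big)\varphi_j(w).\tag{12}$$

**Step 4: the size of $\varphi_j$.** Call a visit a *rise* if its output $z$ lies in $\mathcal Z_0$ and $g(z)>0$. For each possible value $w$ of $W_j$, let $\psi_j(w)$ be the value that

$$1+n_j+\sum_{u:\ \text{phrase }j\text{ rises at }u}e^{-G_{j-1}(u)^+/(Kr)}$$

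takes when $W_j=w$. The function $\psi_j$ is $\mathcal F_{j-1}$-measurable.

By (9), an active visit or an exit contributes at most $C\sqrt r$ to $|\varphi_j|$. An inactive rise at $u$ contributes at most $C\sqrt r\,e^{-G_{j-1}(u)^+/(Kr)}$. By (2), every other visit contributes zero. Hence $|\varphi_j|\le C\sqrt r\,\psi_j$. We claim that

$$E\sum_{j\le c}\psi_j(W_j)^2\le Cr^2\bar c.\tag{13}$$

For a noisy channel, a phrase has at most one visit and no rise, so $\psi_j\le2$ and (13) is immediate.

In general, fix $\theta\ge0$, and call a rise *low* if the walk is at most $\theta$ just before it. Each rise adds $g(y)>0$ to the walk, and only exits can decrease it. At the time of a low rise at $u$, therefore,

$$\#\{\text{rises at }u\text{ so far}\}\le C\big(1+\theta+\#\{\text{exits at }u\text{ so far}\}\big).\tag{14}$$

Let $m(u)$ count the rises at $u$ up to and including its last low rise, with $m(u)=0$ if there is none. There are at most $c$ visited nodes and at most $c$ exits, so $\sum_um(u)\le C(1+\theta)c$.

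Next consider the strings of level $s$ that have a prefix $uz$ with $z\in\mathcal Z_0$ and $g(z)>0$. Stop at the end of the phrase containing the last low rise at $u$. By then exactly $m(u)$ phrases have entered this set of strings. The set therefore contains at most $m(u)$ nodes, and these have had at most $m(u)$ exits in total. By (14), they have had at most $C(1+\theta)m(u)$ low rises. This bounds the number of pairs of low rises that lie in a common phrase and whose earlier member is at $u$.

Let $b_j(\theta)$ count the low rises in phrase $j$. Summing over $u$ gives

$$\sum_{j\le c}b_j(\theta)^2\le C(1+\theta)\sum_um(u)\le C(1+\theta)^2c.$$

The sum over rises in $\psi_j(W_j)$ is the average of $b_j(\theta)$ over an exponential $\theta$ of mean $Kr$. Jensen's inequality and (7) now prove (13).

**Step 5: the information bound.** For any distributions $P$ and $Q$, we have $\sum(\sqrt Q-\sqrt P)^2\le D(Q\|P)$. The Cauchy–Schwarz inequality then gives

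$$\sum_w|Q(w)-P(w)|\,\psi(w)\le D(Q\|P)^{1/2}\big(2E_Q\psi^2+2E_P\psi^2\big)^{1/2}.\tag{15}$$

Since $\xi$ is independent of the noise, the chain rule and (8) give

$$\sum_{j\le n}E\,D(Q_j\|P_j)=\sum_{j\le n}I(W_j;Y\mid\mathcal F_{j-1},\xi)\le H(Y\mid\xi)\le C\eta\bar c.$$

The function $\psi_j$ and the event $\{j\le c\}$ are $\mathcal F_{j-1}$-measurable. Hence both $1\{j\le c\}E_{Q_j}\psi_j^2$ and $1\{j\le c\}E_{P_j}\psi_j^2$ have the same mean as $1\{j\le c\}\psi_j(W_j)^2$. Apply (15) to (12), use Cauchy–Schwarz once more, and insert (13). The result is

$$|E\Xi|\le C\sqrt r\,(\eta\bar c)^{1/2}(r^2\bar c)^{1/2}=C\bar c\,\eta^{1/8}.$$

Since $\eta^{1/8}=\kappa_s^{1/8}\beta^{s/16}$, Lemma 4.5 follows. □

## 6 Almost sure universality

The filter also competes with the best finite-state filter chosen after both the clean and the noisy sequences are known.

**Theorem 6.1** *For every $x^\infty$ and every finite $\mathcal S$, almost surely*

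$$\limsup_{n\to\infty}\Big[L_{\hat{\mathbf X}}-\min_FL_F\Big]\le0,$$

*where $F$ ranges over the finite-state filters with state space $\mathcal S$.*

*Proof:* There are finitely many deterministic $F$. For each of them, and for $\hat{\mathbf X}$, the bounded martingale differences in (3) have averages that tend to zero almost surely. By Lemmas 4.2 and 4.3, it suffices to show that $V(g)/n\to0$ almost surely for each $g$.

Fix an integer $r\ge1$ and a deterministic set $B\subseteq\{1,\dots,n\}$ containing 1. Define contexts, walks and critical visits as though $B$ were the set of phrase starts. The length of each context is then deterministic.

Reveal the outputs in order of increasing context length. When a given length is reached, all contexts of that length are known. The outputs at their visits are still independent, with their channel laws. Reveal them one context at a time, in chronological order within each context.

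Cut the visits to each context into consecutive blocks, each ending at its $r$-th active visit, and a remainder. There are at most $n/r$ blocks in all. The number of critical visits in a block lies in $[0,r]$. By Lemma 2.1, its mean given everything revealed earlier is at most $C_1\sqrt r$, for a constant $C_1$. By the Azuma–Hoeffding inequality, the blocks contain more than $(C_1+1)n/\sqrt r$ critical visits with probability at most $e^{-2n/r^2}$.

The true set of phrase starts has size $O(n/\log n)$, so it is one of $e^{o(n)}$ sets. For that set, the remainders and the times beyond $n$ contain at most $(r+1)c$ active visits. A union bound gives

$$\Pr\big\{V(g)>(C_1+1)n/\sqrt r+(r+1)c\big\}\le e^{-2n/r^2+o(n)}.$$

Apply the Borel–Cantelli lemma and let $r\to\infty$. □

## 7 Clean data with delayed feedback

We now quantify how much dependence on the noise the deterministic filter tolerates. A *source with delay $d$* chooses $x_t$ as an arbitrary function of $Z^{t-d-1}$. Given $Z^{t-1}$, the output $Z_t$ has law $\Pi(x_t,\cdot)$. Let $\mu_k$ be the least expected loss of a filter of order $k$ under this source.

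**Theorem 7.1** *(a) For a noisy channel, every source with delay $d$, and all $n\ge1$ and $k\ge0$,*

$$EL_{\hat{\mathbf X}}\le\mu_k+C\Big(\frac{(k+1)\bar c}n+\beta^{d/17}\Big).$$

*(b) Consider the binary symmetric channel with crossover probability $\delta\in(0,1/2)$ and the Hamming loss. For every $d\ge0$ there is a source with delay $d$ for which*

$$\liminf_{n\to\infty}\,[EL_{\hat{\mathbf X}}-\mu_0]\ge\frac{\delta^2\beta^d}{3(d+1)}.$$

Thus a fixed delay can destroy universality, whereas any delay that grows with $n$ makes the bound in (a) vanish. A sufficiently large multiple of $\log\log n$ retains the rate $O((k+1)/\log n)$.

*Proof of (a):* Identity (3) and Lemmas 4.2–4.4 require only that $x_t$ be determined by $Z^{t-1}$. For a noisy channel, the proof of Lemma 4.5 uses only the following facts about the phrases:

- The $\sigma$-fields $\mathcal F_j$ increase, $\mathcal F_j$ determines $W_j$, and $1\le c\le n$.
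- The event $\{j\le c\}$ and the first $s+1$ inputs of phrase $j$ are determined by $\mathcal F_{j-1}$.
- Given $\mathcal F_{j-1}$, the outputs of these inputs are independent, with their channel laws.

These facts hold for $s\le d$, so Lemma 4.5 applies directly to nodes of length at most $d$.

Every longer node is uniquely of the form $u'w$, with $u'$ nonempty and $|w|=d$. Let $c(u')$ count the visits to $u'$ in the first $c$ phrases. On the event $c(u')\ge1$, condition on the outputs preceding the first such visit.

The remainders of the phrases that visit $u'$ themselves obey the incremental parsing rule. The first $d+1$ inputs of each remainder are determined by the outputs that precede it. With these histories as the $\sigma$-fields, the three facts hold with $c(u')$ in place of $c$ and with $s=d$. Lemma 4.5 therefore bounds the critical visits to the nodes $u'w$. After averaging over the conditioning, its last term is $C(d+1)^{1/8}\beta^{d/16}Ec(u')$.

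Sum over $u'$, and use $\sum_{u'}c(u')\le2n$ and Lemma 4.4. This gives $EV(g)\le C(\bar c+n\beta^{d/17})$. Lemmas 4.2 and 4.3 and identity (3) complete the proof. □

*Proof of (b):* Here $h(z)[1]=1-h(z)[0]=(z-\delta)/(1-2\delta)$. Put $g_y=\ell_y(\cdot,0)-\ell_y(\cdot,1)$. Then $g_1(z)=h(z)[1]-\delta$ has mean $x-\delta$ under input $x$, and $g_0\le g_1$. All walks below are those of $g_1$.

Call a string a *target* if it equals $u'0^d$, where $|u'|$ is a positive multiple of $d+1$. Set $x_t=1$ exactly when $t>d$ and $u_{t-d}0^d$ is a target whose walk, computed from $Z^{t-d-1}$, is negative. This source has delay $d$.

We sum over the first $c$ complete phrases, which changes cumulative losses by only $O(c)$. Let $G(u)$ be the final position of the walk at $u$. We first show that

$$E\sum_uG(u)^+=o(n).\tag{16}$$

Nodes of length at most $d$ contribute at most $K(d+1)c$. For a longer node $u=u'w$ with $|w|=d$, each phrase that visits $u'$ adds an increment, possibly zero, to the walk at $u$. Call its conditional mean, given the outputs preceding the visit to $u'$, the *drift*. The walk minus its accumulated drift is a martingale. Let $M(u)$ be the maximum absolute value of this martingale.

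By Doob's inequality, $EM(u)^2$ is at most $4K^2$ times the expected number of visits to $u$. At most $c$ of the $M(u)$ are nonzero, so

$$E\sum_uM(u)\le(8K^2n\bar c)^{1/2}=o(n).$$

If $|u'|$ is not a multiple of $d+1$, the input at $u$ is always $0$. The drift is then nonpositive, and $G(u)\le M(u)$.

Otherwise, the $d$ inputs leading from $u'$ to $u$ are $0$. Once $u$ is in the dictionary, its drift is $p(w)(x-\delta)$. Here $p(w)\le p(0^d)=\beta^d$ is the probability of $w$ under the all-zero input, and $x$ indicates that the walk at the target $u^*=u'0^d$ is negative.

The drift at $u^*$ is positive when its walk is negative, and negative otherwise. That walk therefore stays within $K+2M(u^*)$ of zero, and its drift over any interval is at most $2K+6M(u^*)$. Before $u^*$ enters the dictionary we have $x=0$. Since the drifts at $u$ and $u^*$ are proportional once both are present,

$$G(u)\le M(u)+2K+6M(u^*).$$

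Each target serves at most $2^d$ nodes, so (16) follows.

Let $n_-,n_0,n_+$ be the expected numbers of visits to targets at which the walk is negative, zero and positive. There are at least $n/(d+1)-c$ visits to nodes whose length is a positive multiple of $d+1$. From each such visit, the next $d$ outputs are zeros with probability $\beta^d$. A target is then visited unless the phrase ends first, which happens at most $c$ times. Hence

$$n_-+n_0+n_+\ge\frac{\beta^dn}{d+1}-o(n).$$

The expected sum of the final positions of the target walks is $(1-\delta)n_--\delta(n_0+n_+)$, which is at most $o(n)$ by (16). Also $n_+\ge\delta n_0-\bar c$, since a walk at zero becomes positive with probability $\delta$. These three inequalities and $\delta<1/2$ give

$$n_+\ge\frac{\delta\beta^dn}{3(d+1)}-o(n).\tag{17}$$

Compare $\hat{\mathbf X}$ with the filter that always outputs $0$. By (3), the expected cumulative excess loss is

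$$-E\sum_t\big[g_0(Z_t)v_t(0)+g_1(Z_t)v_t(1)\big].$$

By (4), $v_t(y)$ is a subgradient of $\omega\mapsto\omega^+$ at the sum of $g_y$ over the earlier visits to $u_t$. By convexity and $g_0\le g_1$, each pair $(u,y)$ contributes at least $-G(u)^+$.

For targets and $y=1$ we use a sharper estimate. There $v_t(1)=1$ implies $x_t=0$, so that $-g_1(Z_t)$ has conditional mean $\delta$. Moreover, $v_t(1)=1$ whenever the walk is positive. These pairs therefore contribute at least $\delta n_+$ in expectation. By (16), the total is at least $\delta n_+-o(n)$, and (17) proves the claim. □

We do not know whether the factor $\lambda_n$ in Theorem 4.1 is needed for channels with a noiseless input, nor the exact exponent in Theorem 7.1.
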